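\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\p}{{\bm p}}
\newcommand{\X}{{\bm X}}
\newcommand{\Y}{{\bm Y}}
\newcommand{\pbh}{\hat{\bm p}}
\newcommand{\pbt}{\tilde{\bm p}}

\begin{document}
\title{An Elementary Proof of Dominance in Multinomial Estimation with Aggregated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamura showed that an extra sample classified only by rows improves the Jeffreys Bayes estimator of the cell probabilities of a two-way table under the entropy loss, if the table has at least four columns and either sample is large enough.
We give a short, nonasymptotic proof.
Its main step is to rewrite an expectation in terms of a sample with two more observations and to apply Jensen's inequality to the counts.
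The proof also covers three columns and gives explicit sample sizes.

\par\vspace{4mm}
{\it Key words and phrases:\ aggregated data, dominance, entropy loss, Jensen's inequality, size biasing.}
\end{abstract}

\section{Introduction}
Bayesian smoothing of multinomial frequencies is a classical topic; see, for example, Fienberg and Holland (1973).
For tables with partly classified observations, Bayesian procedures were developed by Albert (1985) and Gibbons and Greenberg (1994).
Whether such observations actually lower the risk is a separate question.
Sheena (2019) studied it asymptotically for maximum likelihood estimators, and Hamura (2021, 2022b) gave dominance conditions in Poisson and hypergeometric models.

For the multinomial model, Hamura (2022a) proved that row-classified data improve the Jeffreys Bayes estimator when there are at least four columns and one of the two samples is sufficiently large.
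That proof first locates the maximum of the risk difference over the parameter space, by means of a binomial Stein identity and a long second-derivative calculation.
It then finds the sign of the maximum in each of two limits.
One limit requires Laplace transform representations, two integrations by parts, and dominated convergence.
We know of no other earlier proof.

Here we prove both theorems of that paper without maximizing the risk difference and without asymptotics.
When the aggregated sample is large, two crude risk bounds are enough.
When the fully classified sample is large, we bound the logarithms by the midpoint and trapezoidal rules, and what remains follows from the convexity of $1/x$.
No result of Hamura (2022a) is assumed.
Ideas taken from that paper and from elsewhere are identified where they are used.

\section{Main Results}
\subsection{The problem}
Let $m, n, N, N'$ be positive integers.
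A table with rows $i = 0, \dots, m$ and columns $j = 0, \dots, n$ has unknown cell probabilities $\p = (p_{i,j})$, ranging over the set $\Theta$ of positive arrays with sum $1$.
Its row probabilities are $p_i = \sum_j p_{i,j}$.
The data are two independent sets of counts,
\[
\X = (X_{i,j}) \sim \mathrm{Multin}(N, \p), \qquad
\Y = (Y_i) \sim \mathrm{Multin}(N', (p_i)_{i=0}^m),
\]
and an estimate $\bm d \in \Theta$ incurs the entropy loss $L(\bm d, \p) = \sum_{i,j} p_{i,j} \log (p_{i,j} / d_{i,j})$.
We write $X_i = \sum_j X_{i,j}$ and
\[
k = 1 + m, \qquad K = (1 + m)(1 + n), \qquad a = (1 + n)/2, \qquad A = ka = K/2 .
\]
Thus the table has $k$ rows and $K$ cells.

\subsection{Bayes estimators}
The Jeffreys prior is the Dirichlet distribution with all $K$ parameters equal to $1/2$.
Under it, $(p_i)$ is Dirichlet$(a, \dots, a)$ and is independent of the conditional probabilities $p_{i,j}/p_i$, about which $\Y$ carries no information.
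The posterior means $\pbt$ given $\X$ and $\pbh$ given $(\X, \Y)$ therefore have entries
\begin{equation}
\tilde p_{i,j} = \frac{X_i + a}{N + A} \cdot \frac{X_{i,j} + 1/2}{X_i + a}, \qquad
\hat p_{i,j} = \frac{X_i + Y_i + a}{N + N' + A} \cdot \frac{X_{i,j} + 1/2}{X_i + a} .
\label{eq:estimators}
\end{equation}
These are the two Bayes estimators compared by Hamura (2022a).

\subsection{Risk comparisons}
We seek conditions under which $\Delta_{\p}(N, N') = E[L(\pbh, \p)] - E[L(\pbt, \p)]$ is negative throughout $\Theta$.
Consider an infinite sequence of independent draws from $(p_i)_{i=0}^m$, and let $S_i^{(M)}$ be the number of times $i$ occurs among the first $M$ draws.
Put
\[
q_i^{(M)} = \frac{S_i^{(M)} + a}{M + A}, \qquad
R_{\p}(M) = E\Big[ \sum_{i=0}^m p_i \log \frac{p_i}{q_i^{(M)}} \Big] .
\]
The first lemma reduces the problem to the rows.
It is a form of Lemmas 2.2 and 2.3 of Hamura (2022a).

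\begin{lem}
\label{lem:rows}
We have $\Delta_{\p}(N, N') = R_{\p}(N + N') - R_{\p}(N)$, and
\[
R_{\p}(N + 1) - R_{\p}(N) = \log \frac{N + A + 1}{N + A} - \sum_{i=0}^m p_i^2 \, E\Big[ \log \frac{X_i + a + 1}{X_i + a} \Big] .
\]
\end{lem}

The next lemma takes care of large $N'$.

\begin{lem}
\label{lem:crude}
For every integer $M \ge 1$,
\[
\frac{1}{4 (M + A)^2} \le R_{\p}(M) < \frac{A}{M} .
\]
\end{lem}

For large $N$, the key is the following inequality.

\begin{lem}
\label{lem:key}
For every real $b \ge 0$,
\[
\sum_{i=0}^m p_i^2 \, E\Big[ \frac{1}{X_i + 2 + b} \Big] \ge \frac{N + 2 - k}{(N + 1)(N + 2 + kb)} .
\]
\end{lem}

These lemmas lead to the two dominance theorems.

\begin{thm}
\label{thm:aggregated}
Let $m, n, N \ge 1$.
If $N' \ge 2K (N + K/2)^2$, then $\Delta_{\p}(N, N') < 0$ for all $\p \in \Theta$, so that $\pbh$ dominates $\pbt$.
\end{thm}

\begin{thm}
\label{thm:direct}
Let $m, N' \ge 1$ and $n \ge 2$.
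If $N \ge K - 1$, then $\Delta_{\p}(N, N') < 0$ for all $\p \in \Theta$, so that $\pbh$ dominates $\pbt$.
\end{thm}

\begin{remark}
Theorems 2.1 and 2.2 of Hamura (2022a) assert dominance for $n \ge 3$ and for sufficiently large $N'$ and $N$, respectively, and so are contained in the theorems above.
The condition $N \ge K - 1$ asks for at least as many fully classified observations as free parameters.
As noted in that paper, some condition on the sample sizes is needed.
For instance, if $m = N = N' = 1$, $n = 3$, and $p_0 = p_1 = 1/2$, then Lemma \ref{lem:rows} gives $\Delta_{\p}(1, 1) = \log (6/5) - (\log 2)/4 > 0$.
\end{remark}

\section{Proofs}
We use the size-biasing identity
\begin{equation}
p_i \, P(S_i^{(M)} = x) = \frac{x + 1}{M + 1} \, P(S_i^{(M+1)} = x + 1), \qquad x = 0, \dots, M,
\label{eq:bias}
\end{equation}
which is read off from the binomial probabilities.
It is classical, and underlies the frequency estimates of Good (1953).

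\bigskip

\noindent
{\bf Proof of Lemma \ref{lem:rows}.} \ \
The array $(X_i, X_i + Y_i)_{i=0}^m$ has the same law as $(S_i^{(N)}, S_i^{(N+N')})_{i=0}^m$.
The second factors in \eqref{eq:estimators} cancel in $\tilde p_{i,j} / \hat p_{i,j}$, so
\[
\Delta_{\p}(N, N') = E\Big[ \sum_{i=0}^m p_i \log \frac{q_i^{(N)}}{q_i^{(N+N')}} \Big] = R_{\p}(N + N') - R_{\p}(N) .
\]
For the second assertion, take $N' = 1$ and note that $S_i^{(N+1)} - S_i^{(N)}$ is independent of $S_i^{(N)}$, equals $1$ with probability $p_i$, and equals $0$ otherwise.
\hfill$\Box$

\bigskip

\noindent
{\bf Proof of Lemma \ref{lem:crude}.} \ \
Write $q_i = q_i^{(M)}$.
The upper bound follows the standard argument for Laplace's add-one estimator (see Kamath et al.\ (2015), and compare (5) of Mourtada (2025)).
Since $a \ge 1$, identity \eqref{eq:bias} gives
\[
E\Big[ \frac{p_i}{q_i} \Big] \le (M + A) \, E\Big[ \frac{p_i}{S_i^{(M)} + 1} \Big] \le \frac{M + A}{M + 1} < 1 + \frac{A}{M} .
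\]
As $\log u \le u - 1$, this yields $R_{\p}(M) < A/M$.

For $u, v \in (0, 1]$, Taylor's theorem gives $u \log (u/v) \ge u - v + (u - v)^2/2$, because the second derivative of the left side in $u$ is $1/u \ge 1$.
Sum this over $(u, v) = (p_i, q_i)$ and split each mean squared error into variance and squared bias.
With $\sigma = \sum_i p_i^2 \in [1/k, 1]$, we obtain
\begin{align*}
2 (M + A)^2 R_{\p}(M) &\ge \sum_{i=0}^m \{ M p_i (1 - p_i) + (a - A p_i)^2 \} \\
&= M (1 - \sigma) + A^2 (\sigma - 1/k) \ge 1 - 1/k \ge 1/2 ,
\end{align*}
since $M, A \ge 1$ and $k \ge 2$.
\hfill$\Box$

\bigskip

\noindent
{\bf Proof of Lemma \ref{lem:key}.} \ \
Both sides are continuous in $b \ge 0$, so we may assume that $b > 0$.
The function
\[
\phi(w) = \frac{w (w - 1)}{w + b} = w - 1 - b + \frac{b (1 + b)}{w + b}
\]
is convex on $[0, \infty)$ and vanishes at $0$ and $1$.
Let $W_i = S_i^{(N+2)}$.
Two applications of \eqref{eq:bias} give
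\[
p_i^2 \, E\Big[ \frac{1}{X_i + 2 + b} \Big]
= \sum_{x=0}^N \frac{(x + 1)(x + 2)}{(N + 1)(N + 2)} \cdot \frac{P(W_i = x + 2)}{x + 2 + b}
= \frac{E[\phi(W_i)]}{(N + 1)(N + 2)} .
\]
The $k$ counts $W_i$ add up to $N + 2$.
Hence, for every outcome, Jensen's inequality gives
\[
\sum_{i=0}^m \phi(W_i) \ge k \, \phi\Big( \frac{N + 2}{k} \Big) = \frac{(N + 2)(N + 2 - k)}{N + 2 + kb} .
\]
Taking expectations and dividing by $(N + 1)(N + 2)$ proves the lemma.
\hfill$\Box$

\bigskip

\noindent
{\bf Proof of Theorem \ref{thm:aggregated}.} \ \
The assumption reads $N' \ge 4A (N + A)^2$.
By Lemma \ref{lem:crude},
\[
R_{\p}(N + N') < \frac{A}{N'} \le \frac{1}{4 (N + A)^2} \le R_{\p}(N) ,
\]
so $\Delta_{\p}(N, N') < 0$ by Lemma \ref{lem:rows}.
\hfill$\Box$

\bigskip

\noindent
{\bf Proof of Theorem \ref{thm:direct}.} \ \
By Lemma \ref{lem:rows}, it is enough to show that $R_{\p}(N + 1) < R_{\p}(N)$ for every $N \ge K - 1$.
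For $x > 1/2$, the midpoint and trapezoidal rules for the integral of the convex function $1/u$ over $[x - 1/2, x + 1/2]$ give
\begin{equation}
\frac{1}{x} \le \log \frac{x + 1/2}{x - 1/2} \le \frac{1}{x - 1/(4x)} .
\label{eq:log}
\end{equation}
Put
\[
r = N + 2 - k, \qquad t = N + A + \frac{1}{2} = r + \frac{kn}{2} + \frac{3m}{2} .
\]
In the second formula of Lemma \ref{lem:rows}, use the upper bound in \eqref{eq:log} at $x = t$ and the lower bound at $x = X_i + a + 1/2 = X_i + 2 + b$, where $b = n/2 - 1 \ge 0$.
Since $N + 1 = r + m$ and $N + 2 + kb = r + kn/2$, Lemma \ref{lem:key} then gives
\begin{equation}
R_{\p}(N + 1) - R_{\p}(N) \le \frac{1}{t - 1/(4t)} - \frac{r}{(r + m)(r + kn/2)} .
\label{eq:step}
\end{equation}
The assumption $N \ge K - 1$ says that $r - kn \ge 1$.
In particular $0 < r < t$, and
\[
0 < \frac{(r + m)(r + kn/2)}{r} = t - \frac{m (r - kn)}{2r} \le t - \frac{1}{2r} < t - \frac{1}{4t} .
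\]
Taking reciprocals shows that the right side of \eqref{eq:step} is negative.
\hfill$\Box$

\end{document}
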